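\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\de}{d_{\varepsilon}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\mn}[1]{\|#1\|_{\diamond}}
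\newcommand{\dn}[1]{\|#1\|_{\diamond}^{*}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{A Matrix-Free Regularized Interior Point Method\\ Governed by the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a matrix-free interior point method for convex separable quadratic programming whose cost is controlled by one number: an effective dimension $\de\le 1+\rank A$ of the regularized normal equations at the solution. Up to logarithmic factors, the method takes $\sqrt{\de}$ iterations and $\de$ matrix-vector products in total, including those spent on preconditioning. The Nystr\"om preconditioned method of Chu, Santos, and Udell has a guarantee of order $n^4$ iterations and builds a new sketch in each. Our method weights the central path by ridge leverage scores and repairs a single low-rank preconditioner as it goes. It needs no rank or strict feasibility assumption and no estimate of $\de$. A lower bound shows that the number of products is optimal in terms of $\de$, up to logarithmic factors.
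\end{abstract}

\section{Introduction}

An interior point method (IPM) reaches high accuracy by solving a sequence of linear systems. When the constraint matrix can only be applied to vectors, cost is measured in matrix-vector products (\emph{matvecs}). It has two sources: the number of systems and the work spent on each. Randomized low-rank preconditioners tie the second to an \emph{effective dimension}, a smoothed count of the eigenvalues above the regularization level. The number of systems, however, still grows with the size of the problem. We show that one effective dimension can control the entire run.

We consider the quadratic program (QP) and its dual
\begin{equation*}
\begin{array}{rll}
\text{(P):}&\text{minimize}&\tfrac12x^TQx+c^Tx\\
&\text{subject to}&Ax=b,\ x\ge0;
\end{array}\qquad
\begin{array}{rll}
\text{(D):}&\text{maximize}&b^Ty-\tfrac12x^TQx\\
&\text{subject to}&A^Ty+z=Qx+c,\ z\ge0,
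\end{array}
\end{equation*}
with $A\in\R^{m\times n}$ and $Q=\diag(q)$, $q\ge0$. Linear programming (LP) is the case $q=0$.

Chu, Santos, and Udell \cite{CSU} solve this pair by Nys-IP-PMM. It runs the interior point proximal method of multipliers (IP-PMM) \cite{PG} with Nystr\"om preconditioned conjugate gradients (PCG) as the linear solver. Their main theorem \cite[Thm.~4.1]{CSU} assumes a bounded solution and a well-conditioned $A$ of full row rank. It gives $x^Tz/n\le\epsilon$ after $O(n^4\log\frac1\epsilon)$ iterations, each with $O(\log\frac n\epsilon)$ PCG steps, with probability $0.9$. In addition, iteration $k$ draws a fresh sketch whose size exceeds the effective dimension $\deff(N_k,\mu_k)$ of its normal equations. Each column of each sketch costs further matvecs.

\paragraph{Contributions}
We define in \eqref{eq:de} an effective dimension $\de$ of the normal equations at an optimal or nearly optimal point, where $\varepsilon$ is the target accuracy. Our main result, Theorem~\ref{thm:main}, is that a weighted variant of IP-PMM solves (P)--(D) with high probability in
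\[
\tO\big(\sqrt{\de}\big)\ \text{iterations}\qquad\text{and}\qquad \tO(\de)\ \text{matvecs in total}.
\]
The remaining work is $\tO(n\de+m\de^2)$ operations. Thus the whole QP costs, up to logarithmic factors, as much as \emph{one} Nystr\"om preconditioner of rank $\de$. Theorem~\ref{thm:lower} shows that no algorithm can guarantee fewer than $\de-3$ matvecs.

We always have $\de\le1+\rank A$. Under the hypotheses of \cite{CSU}, the iteration bound therefore drops from $\tO(n^4)$ to at most $\tO(\sqrt m)$. But $\de$ depends on the solution, and it can be far below even the numerical rank of $A$. Proposition~\ref{prop:size} bounds it by the spectrum of $A$, by the columns with small dual slack, and by the effective dimension at a single late iterate of Nys-IP-PMM.

The main new step is Lemma~\ref{lem:compare}. It shows that on a suitably weighted and regularized path, the effective dimension at \emph{every} iterate is bounded through the one at the solution. This permits steps of length about $1/\sqrt{\de}$. The normal equations then change slowly enough that preconditioner corrections of total rank $\tO(\de)$ suffice.

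\paragraph{Comparison to other interior point methods}
Table~\ref{tab:compare} lists the closest guarantees that we know. Gondzio \cite{Gondzio} obtains $\tO(\sqrt n)$ inexact iterations for QP from a feasible, well-centered start. Lee and Sidford \cite{LS} obtain $\tO(\sqrt{\rank A})$ iterations for LP. Vladu \cite{Vladu} gives a method that uses only barrier gradients; with the logarithmic barrier for a dual LP, it takes $\tO(\sqrt{mn})$ matvecs. The randomized preconditioner of \cite{Chowdhury} has sketch size at least $m$. The Newton sketch of \cite{LWP} adapts its sketch size to an effective dimension, but does not alter the barrier. Related regularized paths are studied in \cite{CG,CSO}. To our knowledge, no earlier high-accuracy method for LP or QP has an iteration or matvec bound governed by the effective dimension at the solution.

Several of our tools are borrowed. Weighted path following, the mixed norm, and the use of a soft-max potential to tolerate noisy weights are due to Lee and Sidford \cite{LS}. Our centrality condition adapts that of van den Brand, Lee, Sidford, and Song \cite{BLSS} to regularization and a quadratic objective. Its contraction property is modeled on the Lewis weight iteration of Cohen and Peng \cite{CP}. Amortizing low-rank preconditioner repairs against a potential follows Dunagan and Harvey \cite{DH} and Vladu \cite{Vladu}, with the potential of Byrd and Nocedal \cite{BN}. See also \cite{LSinv} for inverse maintenance and \cite{Bergamaschi} for low-rank updates within IP-PMM.

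\begin{table}[t]
\centering
\caption{Guarantees up to logarithmic factors. A dash means that the linear solver is left unspecified or is not matrix-free.}
\label{tab:compare}
\begin{tabular}{rccc}
\toprule
&Problem&Iterations&Total matvecs\\
\midrule
Pougkakiotis and Gondzio \cite{PG}&QP&$n^4$&--\\
Gondzio \cite{Gondzio}&QP, feasible start&$\sqrt n$&--\\
Lee and Sidford \cite{LS}&LP&$\sqrt{\rank A}$&--\\
Vladu \cite{Vladu}, logarithmic barrier&LP&$\sqrt{mn}$&$\sqrt{mn}$\\
Chu, Santos, and Udell \cite{CSU}&separable QP&$n^4$&$n^4+\sum_k\deff(N_k,\mu_k)$\\
This paper&separable QP&$\sqrt{\de}$&$\de$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:background} recalls IP-PMM, PCG, and ridge leverage scores. Section~\ref{sec:outer} presents the weighted method and its iteration bound. Section~\ref{sec:inner} supplies the linear algebra and states the main theorem and the lower bound. The proofs are in Appendix~\ref{sec:proofs}.

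\paragraph{Notation}
Products, quotients, inequalities, and scalar functions of vectors act componentwise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|u\|_M^2=u^TMu$ for a matrix $M\succ0$. The columns of $A$ are $a_1,\dots,a_n$, and $A_\B$ collects those indexed by $\B\subset[n]$. A matvec is a product with $A$ or $A^T$. We work in exact real arithmetic, with elementary functions and Gaussian samples at unit cost. The symbol $\tO$ hides powers of the logarithm $L$ defined in \eqref{eq:L}.

\section{Background}\label{sec:background}

\subsection{Regularized interior point methods}
IP-PMM \cite{PG} takes Newton steps on the perturbed optimality conditions
\begin{equation}\label{eq:ippmm}
z=Qx+c-A^Ty+\rho(x-\zeta),\qquad Ax+\delta(y-\lambda)=b,\qquad xz=\mu\one,
\end{equation}
with proximal centers $\zeta,\lambda$ and regularization parameters $\rho,\delta>0$. Each step requires solving normal equations with matrix $N+\delta I$, where
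\[
N=A\big(Q+\diag(z/x)+\rho I\big)^{-1}A^T.
\]
The analysis in \cite{CSU} takes $\rho=\delta=\mu=x^Tz/n$.

\subsection{Preconditioned conjugate gradient}
Suppose PCG is applied to $Mu=\xi$ from $u=0$, with inverse preconditioner $FF^T$, and $F^TMF$ has condition number at most $8$. After $j$ steps its error in the $M$-norm is at most $2^{1-j}\|M^{-1}\xi\|_M$ \cite[Ch.~11]{GVL}.

For $N\succeq0$ and $\delta>0$, the effective dimension is $\deff(N,\delta)=\tr\big(N(N+\delta I)^{-1}\big)$. Writing it as a sum over eigenvalues shows that it is monotone in $N$ and that
\begin{equation}\label{eq:deff}
\deff(N,\delta)\le\min\{\rank N,\ \tr N/\delta\},\qquad
\deff(sN,\delta)=\deff(N,\delta/s)\le s\,\deff(N,\delta)\quad(s\ge1).
\end{equation}
A Nystr\"om preconditioner \cite{FTU} with sketch size at least $8\big(\sqrt{\deff(N,\delta)}+\sqrt{8\log(16/\eta)}\big)^2$ gives $N+\delta I$ a constant condition number with probability $1-\eta$ \cite[Thm.~4.1]{ZFU}.

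\subsection{Ridge leverage scores}
For $g\in\R^n$ with $g>0$, put
\[
H(g)=I+A\diag(g)A^T,\qquad \tau_i(g)=g_i\,a_i^TH(g)^{-1}a_i\in[0,1).
\]
The $\tau_i$ are the ridge leverage scores \cite{AM}. Deleting columns can only decrease $H(g)$, so
\begin{equation}\label{eq:subset}
\sum_{i\in\B}\tau_i(g)\le\deff\big(A_\B\diag(g_\B)A_\B^T,1\big),\qquad\text{with equality for }\B=[n].
\end{equation}
In particular, the effective dimension is subadditive over a partition of the columns.

\section{Weighted inexact IP-PMM for convex QP}\label{sec:outer}

We change \eqref{eq:ippmm} in two ways. The proximal centers stay at the origin. The products $x_iz_i$ are no longer equalized: column $i$ receives a share of the gap that grows with its ridge leverage score. Algorithm~\ref{alg:outer} states the method, using the definitions below.

\subsection{Definitions for weighted IP-PMM}

\paragraph{Accuracy}
The inputs include radii $R_x,R_y>0$ and a tolerance $\varepsilon>0$. For $x,z\ge0$, let
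\[
\err(x,y,z)=x^Tz+R_x\|Qx+c-A^Ty-z\|+R_y\|Ax-b\|.
\]

\begin{assumption}\label{as:ref}
There is a \emph{reference point} $(\bar x,\bar y,\bar z)$ with $\bar x,\bar z\ge0$, $\|\bar x\|\le R_x$, $\|\bar y\|\le R_y$, and $\err(\bar x,\bar y,\bar z)\le\varepsilon$.
\end{assumption}

Any optimal solution within the radii qualifies. The algorithm does not know the reference point, so our bounds hold for the most favorable one. We seek a point with
\begin{equation}\label{eq:goal}
x,z\ge0,\qquad\|x\|\le5R_x,\qquad\|y\|\le5R_y,\qquad\err(x,y,z)\le10\varepsilon.
\end{equation}
We are also given a bound $\Lambda\ge\varepsilon+R_xR_y\|A\|+R_x^2\|Q\|+R_y\|b\|+R_x\|c\|$ and a failure probability $\eta\in(0,1)$. Set
\begin{equation}\label{eq:L}
L=\log\frac{3mn\Lambda}{\varepsilon\eta}.
\end{equation}

\paragraph{Effective dimension at the solution}
For $p>0$ with $\one^Tp=1$, let
\begin{equation}\label{eq:de}
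N(p)=A\Big(Q+\diag\Big(\frac{\bar z^2}{\varepsilon p}\Big)+\frac{\varepsilon}{R_x^2}I\Big)^{-1}A^T,\qquad
\de=1+\sup_p\,\deff\Big(N(p),\frac{\varepsilon}{R_y^2}\Big).
\end{equation}
If $x\bar z=\varepsilon p$, then $\bar z/x=\bar z^2/(\varepsilon p)$. So $N(p)$ is the normal matrix at the dual slack $\bar z$ when a gap of $\varepsilon$ is divided among the coordinates in the proportions $p$.

\paragraph{Scaling}
Replace $(Q,A,b,c)$ by $(R_x^2Q,R_xR_yA,R_yb,R_xc)$ and $(x,y,z)$ by $(x/R_x,y/R_y,R_xz)$. This makes both radii equal to one and preserves $\err$, $\de$, and the condition on $\Lambda$. The algorithms and their analysis assume $R_x=R_y=1$ from now on. Our parameter $\mu$ tracks the total gap $x^Tz$, not its average.

\paragraph{Parameters}
Let $c_0\le1/25$ be a sufficiently small positive absolute constant. For a guess $d\ge1$ of the effective dimension, set
\begin{equation}\label{eq:params}
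\alpha=\frac1{4\log(en)},\qquad\beta=c_0\alpha,\qquad\kappa=\beta^3,\qquad h=\beta^4,\qquad\sigma=\frac{\beta^5}{\sqrt d}.
\end{equation}

\paragraph{Neighborhood}
To a point $(x,y,z,\mu)$ with $x,z,\mu>0$ we attach
\begin{equation}\label{eq:weights}
w=\frac{xz}\mu,\qquad g=\frac{w^{-\alpha}}{\mu(q+\mu+z/x)},\qquad
t=\frac\one n+\frac{\tau(g)}d,\qquad r=\log\frac wt.
\end{equation}
Here $w$ is the vector of weights, $t$ is its target, and $r$ is the centrality error. Let $\vartheta=Ax+\mu y-b$ and $\Psi(r)=\sum_i\cosh(r_i/\beta^2)$. The neighborhood $\N$ consists of the points with
\begin{equation}\label{eq:nbhd}
z=(Q+\mu I)x+c-A^Ty,\qquad\|\vartheta\|\le\sigma\mu,\qquad\Psi(r)\le4n^3.
\end{equation}
We call a point \emph{bounded} if
\begin{equation}\label{eq:bounded}
x^Tz\le2\mu\qquad\text{and}\qquad\|(x,y)\|\le5.
\end{equation}

\paragraph{Starting point}
Let $K=\big\lceil\sigma^{-1}\log\frac{\sqrt n\Lambda}{\sigma\varepsilon}\big\rceil$ and
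\begin{equation}\label{eq:start}
\mu_0=\varepsilon(1-\sigma)^{-K},\qquad x^0=\one/\sqrt n,\qquad y^0=0,\qquad z^0=(Q+\mu_0I)x^0+c.
\end{equation}

\paragraph{Inexact Newton system}
At the current point, define the norms
\[
\|u\|_w^2=d\sum_iw_iu_i^2,\qquad\mn u=\max\Big\{\frac{\|u\|_w}h,\frac{\|u\|_\infty}\kappa\Big\},
\]
and let $\dn\cdot$ be the dual of $\mn\cdot$. Given an estimate $\hat r$ of $r$, choose
\begin{equation}\label{eq:omega}
\phi=\sinh(\hat r/\beta^2),\qquad\omega\in\arg\min\{\phi^T\omega:\mn\omega\le1\}.
\end{equation}
A minimizer has the form $\omega_i=-\operatorname{sign}(\phi_i)\min\{\kappa,s|\phi_i|/w_i\}$, and the scalar $s$ is found by sorting. With $\mu^+=(1-\sigma)\mu$, the search direction solves
\begin{equation}\label{eq:newton}
\begin{bmatrix}-(Q+\mu^+I)&A^T&I\\A&\mu^+I&0\\\diag(z)&0&\diag(x)\end{bmatrix}
\begin{bmatrix}\Delta x\\\Delta y\\\Delta z\end{bmatrix}
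=\begin{bmatrix}-\sigma\mu x\\\sigma\mu y-\vartheta+\vartheta^+\\xz\omega\end{bmatrix},
\end{equation}
where $\vartheta^+$ is the error of the linear solver. Put $D=\diag(q+\mu^++z/x)^{-1}$ and $M=ADA^T+\mu^+I$. Then \eqref{eq:newton} is equivalent to
\begin{align}
M\Delta y&=\xi+\vartheta^+,\qquad\xi=\sigma\mu y-\vartheta-AD(z\omega+\sigma\mu x),\label{eq:normal}\\
\Delta x&=D(A^T\Delta y+z\omega+\sigma\mu x),\qquad\Delta z=z\omega-z\Delta x/x.\label{eq:backsolve}
\end{align}
A full step preserves the equation in \eqref{eq:nbhd}, and $\vartheta^+$ becomes the new value of $\vartheta$.

\begin{algorithm}[t]
\caption{Weighted inexact IP-PMM}\label{alg:outer}
\begin{algorithmic}[1]
\Require scaled data $A,Q,b,c$; tolerance $\varepsilon$; bound $\Lambda$
\For{$d=1,2,4,\dots$}
\State Set the parameters by \eqref{eq:params} and the starting point by \eqref{eq:start}.
\For{$k=0,1,\dots,K$}
\State If \eqref{eq:bounded} fails, abandon this run and go to the next $d$.
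\State If $k=K$, \Return $(x,y,z)$.
\State Compute an estimate $\hat r$ of $r$, and $\omega$ by \eqref{eq:omega}.
\State Solve \eqref{eq:normal} inexactly and apply \eqref{eq:backsolve}.
\State $(x,y,z,\mu)\gets(x+\Delta x,\,y+\Delta y,\,z+\Delta z,\,\mu^+)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results of weighted IP-PMM}

The two inexact computations must meet the following tolerances.

\begin{assumption}\label{as:inexact}
In every iteration, $\|\hat r-r\|_\infty\le\kappa$ and $\|\vartheta^+\|\le\sigma\mu^+$.
\end{assumption}

\begin{theorem}\label{thm:outer}
Under Assumptions~\ref{as:ref} and~\ref{as:inexact}, all iterates of Algorithm~\ref{alg:outer} lie in $\N$. The algorithm stops with $d\le2000\,\de$, after $O\big(\sqrt{\de}\,L\log^5(en)\big)$ iterations in total, and its output satisfies \eqref{eq:goal}.
\end{theorem}

The proof, in Appendix~\ref{sec:pf-outer}, has two parts. A step from a bounded point of $\N$ stays in $\N$, whatever the guess $d$. Once $d\ge1000\,\de$, every point of $\N$ with $\mu\ge\varepsilon$ is bounded.

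\subsection{The normal equations along a run}

Write $H_k=H(g)$ at the $k$-th iterate of a run, and $H_{-1}=I$. These matrices approximate the normal equations and change slowly.

\begin{proposition}\label{prop:slow}
Under the hypotheses of Theorem~\ref{thm:outer}, every iteration $k$ that takes a step satisfies
\[
\tfrac12H_k\preceq M/\mu^+\preceq2H_k,\qquad\deff(H_k-I,1)\le2d,\qquad
\big\|H_{k-1}^{-1/2}H_kH_{k-1}^{-1/2}-I\big\|_F\le2h.
\]
\end{proposition}

\section{Preconditioned weighted IP-PMM}\label{sec:inner}

We now meet Assumption~\ref{as:inexact} using matvecs alone. Let $C_0$ be a sufficiently large absolute constant, $\nu=\lceil C_0L\rceil$, and $s_0=\lceil C_0L/\kappa^2\rceil$. Each run starts with $F=I$. Iteration $k$ of the \emph{preconditioned method} does the following, with $FF^T$ as the inverse preconditioner in all PCG calls.
\begin{enumerate}[(1)]
\item Repair $F$ for the matrix $H_k$ by Algorithm~\ref{alg:repair}.
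\item Estimate the leverage scores by random projection, as in \cite{SS}. For $j=1,\dots,s_0$, draw $\pi^j\in\{\pm1\}^{n+m}$ uniformly and run PCG on
\[
H_ku^j=\big[A\diag(g)^{1/2},\ I\big]\pi^j
\]
until the residual norm is at most $\kappa/8$. Put $\hat\tau=\frac g{s_0}\sum_j(A^Tu^j)^2$. Define $\hat r$ by \eqref{eq:weights} with $\hat\tau$ in place of $\tau(g)$.
\item Run PCG on $M\Delta y=\xi$ until the residual norm is at most $\sigma\mu^+$.
\end{enumerate}

\begin{algorithm}[t]
\caption{Low-rank repair of the preconditioner}\label{alg:repair}
\begin{algorithmic}[1]
\Require operator $H\succ0$; factor $F$, stored as a product of earlier repairs
\State Let $E=F^THF-I$, as an operator, and let $V'$ be empty.
\For{$\ell=1,2,4,\dots$}
\State Draw a standard Gaussian $\Omega\in\R^{m\times\ell}$. Let $V$ be an orthonormal basis of $\range(E^\nu\Omega)$.
\State If $V$ has fewer than $\ell$ columns or $\sigma_{\min}(EV)\le1/48$, leave the loop.
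\State $V'\gets V$.
\EndFor
\State Let $U$ be an orthonormal basis of $\range[V,\,V',\,EV']$.
\State Compute the Cholesky factorization $I+U^TEU=R^TR$.
\State \Return $F\big(I+U(R^{-1}-I)U^T\big)$.
\end{algorithmic}
\end{algorithm}

We call the last value of $\ell$ in Algorithm~\ref{alg:repair} the \emph{sketch size} $\ell_k$ of iteration $k$. The sketch measures only the error of the old preconditioner, which is why it is small on average.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:ref}, with probability at least $1-\eta$, the preconditioned method returns a point satisfying \eqref{eq:goal}, and
\begin{enumerate}[(i)]
\item every PCG call takes $O(L)$ steps;
\item the number of iterations, over all runs, is $O(\sqrt{\de}\,L^6)$;
\item the sketch sizes of all iterations sum to $O(\de L^4+\sqrt{\de}\,L^6)$.
\end{enumerate}
The total number of matvecs, including those for sketches and leverage scores, is
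\[
O\big(\de L^5+\sqrt{\de}\,L^{14}\big)=\tO(\de).
\]
The method uses $\tO(n\de+m\de^2)$ further operations and stores $\tO(n+m\de)$ numbers.
\end{theorem}

The proof is in Appendix~\ref{sec:pf-main}. In the setting of \cite[Thm.~4.1]{CSU}, the theorem gives the following, with no lower bound on the singular values of $A$.

\begin{corollary}\label{cor:source}
Let $m\le n$ and $\epsilon\in(0,\frac12)$. Suppose that $\|A\|$, $\|Q\|$, $\|(b,c)\|_\infty$, and $\|(x^*,y^*)\|_\infty$ for some optimal solution are at most a known constant $C\ge1$. With probability $0.9$, the method finds $x,z\ge0$ and $y$ for which $x^Tz$ and both residual norms are at most $\epsilon$. It takes $O(\sqrt{\de}\log^6\frac n\epsilon)$ iterations and $\tO(\de)$ matvecs, where $\de\le m+1$.
\end{corollary}
\begin{proof}
Take $R_x=R_y=C\sqrt n$, $\varepsilon=\epsilon/10$, and $\eta=0.1$. Then $L=O(\log\frac n\epsilon)$, and $\de\le m+1$ by \eqref{eq:deff}.
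\end{proof}

\begin{remark}
One may keep the Nystr\"om preconditioner of \cite{CSU} in place of Algorithm~\ref{alg:repair}. By Proposition~\ref{prop:slow}, a sketch of size $O(d+L)$ per iteration suffices, and this size is known to the algorithm. The iteration bound is unchanged, and the matvec count becomes $\tO(\de^{3/2})$.
\end{remark}

\subsection{The size of the effective dimension}

The next two results are stated in the original, unscaled variables.

\begin{proposition}\label{prop:size}
Let Assumption~\ref{as:ref} hold.
\begin{enumerate}[(a)]
\item $\de\le1+\deff\big(AA^T,\varepsilon^2/(R_xR_y)^2\big)\le1+\rank A$.
\item For $\gamma>0$ and $\B=\{i:\bar z_i<\gamma\|a_i\|\}$, we have $\de\le1+\rank A_\B+R_y^2/\gamma^2$.
\item Let $\bar\mu=\bar x^T\bar z/n>0$. Suppose that $\bar x\bar z\ge\gamma\bar\mu\one$ for some $\gamma\in(0,1]$ and that $R_x^2\bar\mu\le\varepsilon$. Put $\bar N=A(Q+\diag(\bar z/\bar x)+\bar\mu I)^{-1}A^T$ and $\bar d=\deff(\bar N,\bar\mu)$. Then
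\[
\de\le1+\min_{j>0}\Big\{j+\deff\Big(\bar N,\frac{\gamma j\bar\mu}{R_y^2}\Big)\Big\}\le1+\bar d+2R_y\sqrt{\bar d/\gamma}.
\]
\end{enumerate}
\end{proposition}

Part (a) reflects the numerical rank of $A$, which could also be exploited by compressing $A$ in advance. Parts (b) and (c) depend on the solution. The bound in (b) does not involve $\varepsilon$, and it can be $O(1)$ when $A$ is well conditioned with arbitrarily many rows. For well-conditioned $A$, bounded $Q$, and $\mu_0=O(1)$, the very first sketch prescribed in \cite{CSU} already has $\Omega(m)$ columns.

In (c), the reference point may be any iterate of Nys-IP-PMM that meets the stated norm and accuracy conditions. Then $\bar d$ is exactly the quantity $\deff(N_k,\mu_k)$ of \cite{CSU} at that one iterate. For constant $\gamma$, our whole run takes $\tO(1+\bar d+R_y\sqrt{\bar d})$ matvecs.

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
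Let $m\ge k\ge2$, $n=m+k$, $R_x=140k^3$, $R_y=1$, $\varepsilon=10^{-6}k^{-5}$, and $\Lambda=2000m^4$. Consider the LPs with these inputs that satisfy Assumption~\ref{as:ref} with $\de\le k+2$. Suppose a randomized algorithm accesses $A$ only through matvecs and, on each such LP, achieves \eqref{eq:goal} with probability at least $1/2$. Then it uses at least $k-1$ matvecs in the worst case.
\end{theorem}

Here $L=O(\log m)$ for constant $\eta$, so Theorem~\ref{thm:main} is tight up to logarithmic factors. The hardness is that of a $k\times k$ linear system, for which lower bounds of this type are known \cite{BHSW,DEM}. Appendix~\ref{sec:pf-lower} gives a short direct proof by the hidden random matrix method of \cite{BHSW}, in order to control the radii and the tolerance.

\section{Concluding remarks}

For separable QP, the effective dimension at the solution bounds both the number of interior point iterations and the total number of matvecs. The result has limits. It concerns a modified algorithm, and gives no new bound for Nys-IP-PMM as implemented in \cite{CSU}. The radii are inputs, and overestimating them increases $\de$. When $\de$ is close to $m$, the matvec bound is no better than reading $A$, and only the iteration bound is of interest. The constants and logarithmic factors are large, and we report no experiments. We do not claim that the iteration bound, or the dependence on $R_y$ in Proposition~\ref{prop:size}, is optimal. Finite precision and nondiagonal $Q$ are left open.

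\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Lemmas for Theorem~\ref{thm:outer}}\label{sec:lemmas}

In this subsection, $O(\cdot)$ hides absolute constants that do not depend on $c_0$. Any term $O(\beta)$ is therefore a small fraction of $\alpha$ once $c_0$ is small. Note that $\alpha\le1/4$, $\beta\le0.01$, $h=\beta\kappa$, and $\sigma\sqrt d=\beta h$. The norms $\mn\cdot$ and $\dn\cdot$ are monotone in the absolute values of the entries.

At a point of $\N$ we have $\|r\|_\infty\le\beta^2\log(8n^3)\le\beta$. Since $1/n\le t_i\le2$, it follows that
\begin{equation}\label{eq:basic}
e^{-\beta}t\le w\le e^\beta t,\qquad\frac{\max_iw_i}{\min_iw_i}\le3n,\qquad e^{-1/4}\le w^{-\alpha}\le e^{1/4}.
\end{equation}

\begin{lemma}\label{lem:start}
The starting point \eqref{eq:start} lies in $\N$, and $\|H_0-I\|_F\le2h$.
\end{lemma}
\begin{proof}
We have $\mu_0\ge\varepsilon e^{\sigma K}\ge\sqrt n\Lambda/\sigma$. Hence $\|\vartheta\|=\|Ax^0-b\|\le\Lambda\le\sigma\mu_0$, and
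\[
|nw_i-1|=|q_i+\sqrt n\,c_i|/\mu_0\le\sigma.
\]
In particular $z^0>0$ and $g_i\le2/\mu_0^2$. Thus $\tau_i\le g_i\|a_i\|^2\le2\sigma^2/n$, which gives $1\le nt_i\le1+2\sigma^2$. So $\|r\|_\infty\le2\sigma\le\beta^2$ and $\Psi(r)\le2n$. Finally, $\|H_0-I\|_F\le\sum_ig_i\|a_i\|^2\le2\sigma^2\le2h$.
\end{proof}

The next lemma is the only place where the reference point is used.

\begin{lemma}\label{lem:compare}
Let Assumption~\ref{as:ref} hold and let $d\ge1000\,\de$. Then every point of $\N$ with $\mu\ge\varepsilon$ is bounded.
\end{lemma}
\begin{proof}
Put $W=\one^Tw=x^Tz/\mu$, $s=(x,y)$, $\bar s=(\bar x,\bar y)$, and $\delta=\|s-\bar s\|$. Let $\bar r_d=Q\bar x+c-A^T\bar y-\bar z$ and $\bar r_p=A\bar x-b$. Then
\[
Q(x-\bar x)-A^T(y-\bar y)=z-\bar z-\mu x-\bar r_d,\qquad A(x-\bar x)=\vartheta-\mu y-\bar r_p.
\]
Multiply the first equation by $(x-\bar x)^T$ and the second by $(y-\bar y)^T$, and add. The left side becomes $(x-\bar x)^TQ(x-\bar x)\ge0$. Dropping $\bar x^Tz\ge0$ gives
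\[
\bar z^Tx+\mu\,s^T(s-\bar s)\le x^Tz+\varepsilon+(\sigma\mu+\varepsilon)\delta.
\]
Now $s^T(s-\bar s)\ge\delta^2-\sqrt2\,\delta$, $\varepsilon\le\mu$, and $1+\sqrt2+\sigma\le\frac52$. Dividing by $\mu$ and completing the square, we get
\begin{equation}\label{eq:mono}
\sum_iw_i\frac{\bar z_i}{z_i}+\Big(\delta-\frac54\Big)^2\le W+3.
\end{equation}

Let $\B=\{i:\bar z_i>10z_i\}$. By \eqref{eq:basic} and \eqref{eq:mono},
\[
\frac1d\sum_{i\in\B}\tau_i\le e^\beta\sum_{i\in\B}w_i\le\frac{e^\beta(W+3)}{10}.
\]
For $i\notin\B$, put $p=w/W$ and use $\mu z_i/x_i=z_i^2/w_i\ge\bar z_i^2/(100Wp_i)$. Since $W\ge e^{-\beta}$, we have $100W\ge1$, and
\[
g_i\le\frac{e^{1/4}}{\mu q_i+\mu^2+z_i^2/w_i}\le\frac{129\,W}{\varepsilon q_i+\varepsilon^2+\bar z_i^2/p_i}.
\]
So these columns contribute at most $129\,W N(p)/\varepsilon$ to $A\diag(g)A^T$. By \eqref{eq:subset} and \eqref{eq:deff}, $\sum_{i\notin\B}\tau_i\le129\,W\de\le0.129\,Wd$. Summing $e^{-\beta}w\le t$ over all coordinates yields
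\[
0.99\,W\le1+0.102\,(W+3)+0.129\,W.
\]
Hence $W\le2$. Then \eqref{eq:mono} gives $\|s\|\le\sqrt2+\frac54+\sqrt5<5$.
\end{proof}

In the next three lemmas, the current point is a bounded point of $\N$, and the step satisfies Assumption~\ref{as:inexact}. A superscript $+$ marks quantities at the new point. The norms are those of the current point. Put $u=\Delta x/x$ and $v=\Delta z/z$, so that $u+v=\omega$.

\begin{lemma}\label{lem:direction}
We have $\frac12H(g)\preceq M/\mu^+\preceq2H(g)$ and $\|\Delta y\|_M=O(h\sqrt{\mu/d})$. Moreover $\mn u$, $\mn v$, and $\mn{u-v}$ are at most $1+O(\beta)$. In particular $x^+,z^+>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $D_{ii}/\mu^+$ lies between $g_i/2$ and $2g_i$. This proves the first claim and gives
\begin{equation}\label{eq:lev}
D_{ii}\,a_i^TM^{-1}a_i\le4\tau_i\le5dw_i.
\end{equation}
Let $f=\sigma\mu y-\vartheta+\vartheta^+$, so that $\|f\|\le7\sigma\mu$. Use $M\succeq\mu^+I$, $M\succeq ADA^T$, and $D_{ii}\le\min\{x_i/z_i,1/\mu^+\}$ in \eqref{eq:normal}:
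\[
\|\Delta y\|_M\le\frac{\|f\|}{\sqrt{\mu^+}}+\big\|D^{1/2}(z\omega+\sigma\mu x)\big\|
\le O(\sigma\sqrt\mu)+\sqrt{\mu/d}\,\|\omega\|_w=O\big(h\sqrt{\mu/d}\big).
\]

\emph{The weighted norm.} The first two block rows of \eqref{eq:newton} give
\begin{align*}
\Delta x^T\Delta z&=\Delta x^TQ\Delta x+\big(\mu^+\|\Delta x\|^2-\sigma\mu\,x^T\Delta x\big)+\big(\mu^+\|\Delta y\|^2-f^T\Delta y\big)\\
&\ge-\frac{\|\sigma\mu x\|^2+\|f\|^2}{4\mu^+}\ge-O(\sigma^2\mu).
\end{align*}
Therefore
\[
\|u-v\|_w^2=\|\omega\|_w^2-\frac{4d}\mu\Delta x^T\Delta z\le h^2+O(d\sigma^2)=\big(1+O(\beta^2)\big)h^2.
\]

\emph{The maximum norm.} Put $\theta_i=D_{ii}z_i/x_i\in(0,1)$. By \eqref{eq:backsolve},
\[
u_i=\theta_i\omega_i+\frac{D_{ii}\,a_i^T\Delta y}{x_i}+\sigma\mu D_{ii}.
\]
The last term is $O(\sigma)$. We have $D_{ii}/x_i^2\le1/(\mu w_i)$. By Cauchy--Schwarz and \eqref{eq:lev}, the square of the middle term is at most
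\[
\frac1{\mu w_i}\cdot5dw_i\cdot\|\Delta y\|_M^2=O(h^2).
\]
So $u_i-v_i=(2\theta_i-1)\omega_i+O(h)$, and $\|u-v\|_\infty\le(1+O(\beta))\kappa$.

The bounds on $u$ and $v$ follow from $2u=\omega+(u-v)$ and $2v=\omega-(u-v)$.
\end{proof}

The next lemma says that the step moves $r$ by $(1+\alpha)\omega$, up to a disturbance smaller than $1+\alpha$. This margin is the purpose of the factor $w^{-\alpha}$ in \eqref{eq:weights}.

\begin{lemma}\label{lem:contract}
We have
\[
\mn{r^+-r-(1+\alpha)\omega}\le1+\frac\alpha2,\qquad\big\|H(g)^{-1/2}H(g^+)H(g)^{-1/2}-I\big\|_F\le2h.
\]
\end{lemma}
\begin{proof}
\emph{Change of $w$ and $g$.} Let $\varrho=u^2+v^2+\sigma\one$. Since $\one^Tw\le2$, Lemma~\ref{lem:direction} gives $\mn\varrho\le O(\kappa)+\sigma\sqrt{2d}/h=O(\beta)$. Componentwise,
\begin{equation}\label{eq:dw}
\log(w^+/w)=\log(1+u)+\log(1+v)-\log(1-\sigma)=\omega+O(\varrho).
\end{equation}
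The function $s\mapsto\log(q_i+\mu^++e^s)$ is $1$-Lipschitz, so
\[
\Big|\log\frac{q+\mu^++z^+/x^+}{q+\mu+z/x}\Big|\le\Big|\log\frac{1+v}{1+u}\Big|+O(\sigma)\le|u-v|+O(\varrho).
\]
Hence
\[
\chi:=\log(g^+/g)=\bar\chi-\alpha\omega\qquad\text{with}\qquad\mn{\bar\chi}\le1+O(\beta).
\]
In particular $\mn\chi\le1+\alpha+O(\beta)\le\frac32$.

\emph{Change of $t$.} Consider $g_s=ge^{s\chi}$ for $s\in[0,1]$. Its leverage scores are within a factor $e^{2\|\chi\|_\infty}$ of those of $g$. So $t_s=\one/n+\tau(g_s)/d$ is within a factor $e^{2\beta}$ of $w$. The norm $\|a\|_{t_s}=(d\sum_i(t_s)_ia_i^2)^{1/2}$ is thus within a factor $e^\beta$ of $\|a\|_w$.

Fix $s$ and drop it from the notation. Put $\hat a_i=g_i^{1/2}H(g)^{-1/2}a_i$ and $\Pi_{ij}=(\hat a_i^T\hat a_j)^2$. Then $\|\hat a_i\|^2=\tau_i$ and $\sum_j\hat a_j\hat a_j^T\preceq I$. The matrix $\Pi$ is the Gram matrix of the $\hat a_i\hat a_i^T$. Its entries are nonnegative and its $i$-th row sum is at most $\tau_i$. Hence $0\preceq\Pi\preceq\diag(\tau)$, and for any $a\in\R^n$,
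\begin{equation}\label{eq:frob}
\Big\|\sum_ja_j'\,\hat a_j\hat a_j^T\Big\|_F^2=a'^T\Pi a'\le\|a'\|_t^2\qquad(a'=a).
\end{equation}
Differentiation gives
\[
\frac{\mathrm d}{\mathrm ds}\log t=J\chi,\qquad J=\diag(d\,t)^{-1}\big(\diag(\tau)-\Pi\big).
\]
The operator $J$ is self-adjoint for the inner product of $\|\cdot\|_t$, and its spectrum lies in $[0,1]$. So $(I-J)^2+J^2\preceq I$ in that inner product, and the block operator $[I-J,\ J]$ has norm at most one. Consequently
\[
\|\alpha\omega+J\chi\|_t=\|(I-J)\alpha\omega+J\bar\chi\|_t\le\big(\alpha^2\|\omega\|_t^2+\|\bar\chi\|_t^2\big)^{1/2}\le\sqrt{1+\alpha^2}\,(1+O(\beta))\,h.
\]
For the maximum norm, \eqref{eq:frob} gives
\[
|(\Pi\chi)_i|=\Big|\hat a_i^T\Big(\sum_j\chi_j\hat a_j\hat a_j^T\Big)\hat a_i\Big|\le\tau_i\|\chi\|_t=O(\tau_ih).
\]
With $\lambda_i=\tau_i/(d\,t_i)\in[0,1]$, we obtain
\[
|(\alpha\omega+J\chi)_i|\le(1-\lambda_i)\alpha|\omega_i|+\lambda_i|\bar\chi_i|+O(h)\le(1+O(\beta))\kappa.
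\]
Since $\sqrt{1+\alpha^2}\le1+\alpha/8$, integration over $s$ yields
\[
\mn{\alpha\omega+\log(t^+/t)}\le1+\alpha/8+O(\beta).
\]

\emph{Conclusion.} We have
\[
r^+-r-(1+\alpha)\omega=\big(\log(w^+/w)-\omega\big)-\big(\alpha\omega+\log(t^+/t)\big).
\]
With \eqref{eq:dw}, this proves the first claim for small $c_0$. For the second, apply \eqref{eq:frob} at $s=0$ to the vector $e^\chi-\one$. Its $t$-norm is at most $(1+O(\beta))\frac32h\le2h$.
\end{proof}

\begin{lemma}\label{lem:potential}
The new point lies in $\N$.
\end{lemma}
\begin{proof}
Only the bound on $\Psi$ remains to be checked. By Lemma~\ref{lem:contract}, $\mn{r^+-r}\le3$. So every $r'$ on the segment from $r$ to $r^+$ satisfies $\|r'-\hat r\|_\infty\le4\kappa=4\beta\cdot\beta^2$. Therefore
\[
|\sinh(r'/\beta^2)-\phi|\le O(\beta)\cosh(\hat r/\beta^2)\le O(\beta)(|\phi|+\one).
\]
We have $\phi^T\omega=-\dn\phi$. The mean value theorem and Lemma~\ref{lem:contract} give
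\begin{align*}
\beta^2\big(\Psi(r^+)-\Psi(r)\big)&\le-(1+\alpha)\dn\phi+\Big(1+\frac\alpha2\Big)\dn\phi+O(\beta)\big(\dn\phi+\dn\one\big)\\
&\le\frac\alpha4\big(\dn\one-\dn\phi\big).
\end{align*}
If $\dn\phi\ge\dn\one$, then $\Psi(r^+)\le\Psi(r)\le4n^3$.

Otherwise, consider the coordinate vectors $\mathbf e_j$. Their dual norms are $\min\{\kappa,h/\sqrt{dw_j}\}$. By \eqref{eq:basic}, any two of these differ by a factor of at most $\sqrt{3n}$. For each $i$,
\[
|\phi_i|\,\dn{\mathbf e_i}\le\dn\phi\le\sum_j\dn{\mathbf e_j}\le n\sqrt{3n}\,\dn{\mathbf e_i}.
\]
Hence $\Psi(r^+)\le e^{4\beta}\Psi(\hat r)\le e^{4\beta}n\big(1+n\sqrt{3n}\big)\le4n^3$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:outer} and Proposition~\ref{prop:slow}}\label{sec:pf-outer}

The constant $c_0$ is now fixed, so $1/\beta=O(\log(en))=O(L)$.

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
The algorithm steps only from bounded points. By Lemmas~\ref{lem:start} and~\ref{lem:potential}, all iterates lie in $\N$. They all have $\mu\ge\varepsilon$, so by Lemma~\ref{lem:compare} a run with $d\ge1000\,\de$ is never abandoned. Thus every guess satisfies $d\le2000\,\de\le4000n$.

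It follows that $\log(1/\sigma)=O(L)$ and $K=O(L/\sigma)=O(\sqrt d\,L\log^5(en))$. Summing over the geometric sequence of guesses gives the iteration bound. The output is a bounded point of $\N$ with $\mu=\varepsilon$. Hence
\[
\err(x,y,z)\le2\varepsilon+\varepsilon\|x\|+\varepsilon\|y\|+\sigma\varepsilon\le(2+5\sqrt2+\sigma)\varepsilon\le10\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
The first claim is in Lemma~\ref{lem:direction}, and the third is in Lemmas~\ref{lem:start} and~\ref{lem:contract}. For the second, $\one^T\tau=d(\one^Tt-1)\le d(2e^\beta-1)\le2d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and required lemmas}\label{sec:pf-main}

We use two elementary bounds on the smallest singular value. If $G$ is a $k\times k$ and $G'$ is a $k\times(k+1)$ standard Gaussian matrix, then
\begin{equation}\label{eq:smallball}
\Pr\big(\sigma_k(G)\le s\big)\le k^{3/2}s,\qquad\Pr\big(\sigma_k(G')\le s\big)\le k^2s^2/2.
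\end{equation}
Indeed, if a unit combination of the rows has norm at most $s$, then some row is within $\sqrt k\,s$ of the span of the others. That distance has the $\chi$ distribution with one or two degrees of freedom, respectively. A union bound over the rows gives \eqref{eq:smallball}.

The next lemma is a variant of the usual analysis of subspace iteration \cite{HMT}.

\begin{lemma}\label{lem:subspace}
Let $E\in\R^{m\times m}$ be symmetric, let $\Omega\in\R^{m\times\ell}$ be standard Gaussian, and let $V$ be an orthonormal basis of $\range(E^\nu\Omega)$. If $\ell>\rank E$, then almost surely $E(I-VV^T)=0$. If $\ell\le\rank E$, then with probability at least $1-5m^22^{-\nu/2}$, the matrix $V$ has $\ell$ columns and
\[
\|E(I-VV^T)\|\le4\,\sigma_{\min}(EV).
\]
\end{lemma}
\begin{proof}
In the first case, $\range V=\range E$ almost surely. In the second, work in an eigenbasis. Write $E=\diag(E_1,E_2)$, where $E_1$ holds the $\ell$ eigenvalues of largest magnitude, and let $s>0$ be the least of these magnitudes. Split $\Omega$ into $\Omega_1\in\R^{\ell\times\ell}$ and $\Omega_2$ accordingly. By Markov's inequality and \eqref{eq:smallball}, with the stated probability $\|\Omega\|\le2^{\nu/2-1}$ and $\sigma_{\min}(\Omega_1)\ge2^{-\nu/2}$. Then $V$ has $\ell$ columns and $1+\|\Omega\|/\sigma_{\min}(\Omega_1)\le2^\nu$.

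By Cauchy--Schwarz, the sequence $\|E^ju\|$ is log-convex in $j$. So whenever $Eu\ne0$,
\begin{equation}\label{eq:logconvex}
\frac{\|Eu\|}{\|u\|}\le\Big(\frac{\|E^\nu u\|}{\|u\|}\Big)^{1/\nu}\le\frac{\|E^{\nu+1}u\|}{\|E^\nu u\|}.
\end{equation}
If $u=(u_1,u_2)$ is a unit vector orthogonal to $V$, then $\Omega_1^TE_1^\nu u_1=-\Omega_2^TE_2^\nu u_2$. Thus $\|E^\nu u\|\le(2s)^\nu$, and $\|Eu\|\le2s$ by \eqref{eq:logconvex}.

Any nonzero $v\in\range V$ equals $E^\nu u$ with $u=\Omega a$ for some $a$. Then $\|v\|\ge s^\nu\sigma_{\min}(\Omega_1)\|a\|\ge(s/2)^\nu\|u\|$. By \eqref{eq:logconvex}, $\|Ev\|\ge(s/2)\|v\|$. Combining the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:recycle}
Let $H_{-1}=I,H_0,\dots,H_{T-1}$ be positive definite, with $\|H_{k-1}^{-1/2}H_kH_{k-1}^{-1/2}-I\|_F\le2h$ for each $k$. Starting from $F=I$, apply Algorithm~\ref{alg:repair} to $H_0,\dots,H_{T-1}$ in turn. Suppose that the conclusion of Lemma~\ref{lem:subspace} holds for every sketch. Then $\|F^TH_kF-I\|\le\frac13$ after the $k$-th repair, and
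\[
\sum_k\ell_k=O(T+T^2h^2).
\]
\end{lemma}
\begin{proof}
\emph{Quality.} By induction, the matrix $X=F^TH_kF=I+E$ has spectrum in $[\frac23(1-2h),\frac43(1+2h)]$ before the repair. So $\|E\|\le\frac12$. Let $P=UU^T$ and $\hat E=PEP$. The stopping rule and Lemma~\ref{lem:subspace} give $\|E(I-P)\|\le\frac4{48}$. Hence
\[
\|E-\hat E\|=\|E(I-P)+(I-P)EP\|\le\tfrac16.
\]
The new factor $S=I+U(R^{-1}-I)U^T$ satisfies $SS^T=(I+\hat E)^{-1}\preceq2I$. The repaired matrix is
\[
X^+=S^TXS=I+S^T(E-\hat E)S,
\]
so $\|X^+-I\|\le\frac13$.

\emph{Gain from a repair.} Let $\psi(X)=\tr(X-I)-\log\det X\ge0$. For symmetric $Z$ with $\|Z\|\le\frac12$,
\begin{equation}\label{eq:psi}
\tfrac14\|Z\|_F^2\le\psi(I+Z)\le\|Z\|_F^2.
\end{equation}
We have $SS^T-I=P(SS^T-I)P$ and $P(E-\hat E)P=0$. So $\tr(X^+-I)=\tr(E-\hat E)$. Also $\det X^+=\det X/\det(I+\hat E)$. Therefore
\[
\psi(X^+)=\psi(X)-\psi(I+\hat E)\le\psi(X).
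\]
If $\ell_k\ge2$, then $V'$ has $\ell_k/2$ columns and $\sigma_{\min}(EV')>\frac1{48}$. The range of $U$ contains $V'$ and $EV'$, so $\hat EV'=EV'$. By \eqref{eq:psi}, the repair lowers $\psi$ by at least $\frac14\|EV'\|_F^2\ge\ell_k/(8\cdot48^2)$.

\emph{Loss from the change of matrix.} Let $F$ be the factor before the $k$-th repair. Put $Y=H_{k-1}^{1/2}FF^TH_{k-1}^{1/2}$ and $Z=H_{k-1}^{-1/2}H_kH_{k-1}^{-1/2}-I$. The matrix $Y$ has the same spectrum as $F^TH_{k-1}F$, and $Y(I+Z)$ has the same spectrum as $F^TH_kF$. By \eqref{eq:psi},
\[
\psi(F^TH_kF)-\psi(Y)=\tr\big((Y-I)Z\big)+\psi(I+Z)\le2\sqrt{\psi(Y)}\,(2h)+(2h)^2.
\]
So each change of matrix raises $\sqrt\psi$ by at most $2h$. The potential starts at zero, and repairs never raise it. Hence $\sqrt{\psi(Y)}\le2hk$, and the $k$-th change raises $\psi$ by at most $(2k+1)(2h)^2$.

The total increase is at most $4h^2T^2$. As $\psi\ge0$, this also bounds the total decrease. Thus $\sum_k\ell_k\le T+32\cdot48^2h^2T^2$.
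\end{proof}

\begin{lemma}\label{lem:scores}
In step (2), $\|\hat r-r\|_\infty\le\kappa$ with probability at least $1-2n\exp(-s_0\kappa^2/768)$.
\end{lemma}
\begin{proof}
We use the bound of Achlioptas \cite{Achlioptas}. For a fixed vector $f$, independent uniform sign vectors $\pi^j$, and $\gamma\in(0,1)$, the average $\frac1{s_0}\sum_j(f^T\pi^j)^2$ lies in $(1\pm\gamma)\|f\|^2$ except with probability $2\exp(-s_0\gamma^2/12)$.

Apply it with $\gamma=\kappa/8$ to $f^T=g_i^{1/2}a_i^TH_k^{-1}[A\diag(g)^{1/2},I]$, for which $\|f\|^2=\tau_i$. With exact solves, we would get $\sqrt{\hat\tau_i}\in(1\pm\kappa/8)\sqrt{\tau_i}$ for all $i$, with the stated probability.

Since $H_k\succeq I$, each computed $u^j$ has error at most $\kappa/8$ in the $H_k$-norm. This changes $g_i^{1/2}a_i^Tu^j$, and hence $\sqrt{\hat\tau_i}$, by at most $(\kappa/8)\sqrt{\tau_i}$. So $e^{-\kappa}\tau\le\hat\tau\le e^\kappa\tau$, which gives the claim.
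\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call an iteration \emph{successful} if the conclusions of Lemmas~\ref{lem:subspace} and~\ref{lem:scores} hold for all its random choices. These choices are fresh. Given the past, an iteration therefore fails with probability at most $5m^32^{-\nu/2}+2ne^{-C_0L/768}$.

Until the first failure, Assumption~\ref{as:inexact} holds. The proof of Theorem~\ref{thm:outer} limits this period to $O(\sqrt n\,L^6)$ iterations. For large $C_0$, a union bound shows that no iteration fails, with probability at least $1-\eta$. On this event, Theorem~\ref{thm:outer} gives \eqref{eq:goal} and (ii).

By Proposition~\ref{prop:slow}, Lemma~\ref{lem:recycle} applies to each run. So $F^TH_kF$ and $F^TMF$ have condition numbers at most $2$ and $8$. Since $g_i\le2/\varepsilon^2$, we have $\|H_k\|=O(\Lambda^2/\varepsilon^2)$ and $\|M\|=O(\mu\Lambda^2/\varepsilon^2)$. The exact solutions in step (2) have $H_k$-norm at most $\sqrt{m+n}$. The exact solution in step (3) has $M$-norm $O(h\sqrt{\mu/d})$, by Lemma~\ref{lem:direction} with $\vartheta^+=0$. After $j$ PCG steps, the residual norms in steps (2) and (3) are thus
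\[
O\big(2^{-j}\sqrt{m+n}\,\Lambda/\varepsilon\big)\qquad\text{and}\qquad O\big(2^{-j}\sigma\mu\Lambda/(\beta\varepsilon)\big).
\]
Both meet their tolerances for some $j=O(L)$. This proves (i).

A run has $Kh=O(Lh/\sigma)=O(\sqrt d\,L^2)$. By Lemma~\ref{lem:recycle}, its sketch sizes sum to $O(\sqrt d\,L^6+dL^4)$. Summing over the guesses $d$ proves (iii).

A repair costs $O(\nu\ell_k)=O(L\ell_k)$ matvecs. Steps (2) and (3) cost $O(s_0L)=O(L^8)$ matvecs per iteration. With (ii) and (iii), the total is $O(\de L^5+\sqrt{\de}\,L^{14})$.

The $k$-th factor of $F$ differs from $I$ by a matrix of rank at most $2\ell_k$. So storing or applying $F$ costs $O(m\sum_k\ell_k)=\tO(m\de)$. Each matvec is accompanied by $O(1)$ applications of $F$ or $F^T$ and $O(m+n)$ other operations. Orthogonalization, the stopping test, and the Cholesky factorization cost $O(m\ell_k^2)$ per repair. Computing $\omega$ costs $O(n\log(en))$ per iteration. Applying operators to one column at a time keeps the working storage within $\tO(n+m\de)$. These estimates give the last claim.
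\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}

\begin{proof}
Fix $p$ and let $\delta=\varepsilon/R_y^2$. Part (a) follows from $N(p)\preceq(R_x^2/\varepsilon)AA^T$ and \eqref{eq:deff}. For the other parts we use subadditivity over the columns.

(b) The columns in $\B$ contribute at most $\rank A_\B$ to $\deff(N(p),\delta)$. A column $i\notin\B$ contributes at most $\varepsilon p_i/\gamma^2$ to the trace of $N(p)$. By \eqref{eq:deff}, these columns together contribute at most $\varepsilon/(\gamma^2\delta)=R_y^2/\gamma^2$.

(c) For $j>n$ the bound follows from (a), so let $j\le n$. At most $j$ columns have $p_i>1/j$, and they contribute at most $j$. Put $\theta=\gamma j\bar\mu/\varepsilon$. Then $\theta\le1$, because $n\bar\mu\le\varepsilon$. For the other columns,
\[
\frac{\bar z_i^2}{\varepsilon p_i}\ge\frac{j\,\bar x_i\bar z_i}\varepsilon\cdot\frac{\bar z_i}{\bar x_i}\ge\theta\,\frac{\bar z_i}{\bar x_i},\qquad\frac\varepsilon{R_x^2}\ge\theta\bar\mu,\qquad q_i\ge\theta q_i.
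\]
Their part of $N(p)$ is therefore at most $\bar N/\theta$. It contributes at most $\deff(\bar N,\theta\delta)=\deff(\bar N,\gamma j\bar\mu/R_y^2)$. This proves the first inequality.

By \eqref{eq:deff}, the last quantity is at most $\big(1+R_y^2/(\gamma j)\big)\bar d$. Choosing $j=R_y\sqrt{\bar d/\gamma}$ gives the second inequality. If $\bar d=0$, then $A=0$ and $\de=1$; the minimum is then read as an infimum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

\begin{lemma}\label{lem:hidden}
Let $G\in\R^{k\times k}$ and $f\in\R^k$ be independent and standard Gaussian. Let $\hat x$ be computed from $f$ and at most $k-2$ adaptive products with $G$ or $G^T$. For $\rho\ge1$ and $0<\delta\le\frac12$, the event $\mathcal S=\{\|\hat x\|\le\rho,\ \|G\hat x-f\|\le\delta\}$ has probability at most $9k^2\rho\delta$.
\end{lemma}
\begin{proof}
We may fix the algorithm's random choices. Append the query $G\hat x$, so that $\mathcal S$ is determined by the transcript, which includes $f$. Let $P_V$ and $P_U$ project onto the spans of the vectors to which $G$ and $G^T$, respectively, were applied. Each query reveals a linear function of $G$ chosen from earlier answers. By induction on the queries, conditionally on the transcript,
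\[
G=G_0+(I-P_U)G'(I-P_V),
\]
where $G_0=P_UG+(I-P_U)GP_V$ is known and $G'$ is standard Gaussian.

There are at most $k-1$ queries. So the transcript determines a unit vector $v$ with $P_Vv=0$ and $P_UGv=0$. Then $Gv=(I-P_U)G'v$, which is conditionally independent of $G(I-vv^T)$. The latter matrix is singular; choose from it a unit vector $u$ with $u^TG(I-vv^T)=0$. Now $\|G^Tu\|=|u^TGv|$, and $u^TGv$ is conditionally a centered Gaussian of variance at most one. Hence, given any transcript, $\|G^Tu\|\le\delta/\rho$ with probability at least $\delta/(2\rho)$.

If this event and $\mathcal S$ both occur, then $|u^Tf|\le\delta+\|G^Tu\|\,\|\hat x\|\le2\delta$. So $\sigma_k([G,f])\le3\delta$. By \eqref{eq:smallball},
\[
\Pr(\mathcal S)\,\frac\delta{2\rho}\le\frac{9k^2\delta^2}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With $G$ and $f$ as in Lemma~\ref{lem:hidden}, consider the LP
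\[
A=\begin{bmatrix}G&-G&0\\0&0&I_{m-k}\end{bmatrix},\qquad b=\begin{bmatrix}f\\0\end{bmatrix},\qquad c=(0,0,\one_{m-k}).
\]
By Markov's inequality and \eqref{eq:smallball}, with probability at least $0.9$ we have $\|[G,f]\|_F\le7k$ and $\sigma_k(G)\ge1/(20k^{3/2})$. In that case $\|G^{-1}f\|\le R_x$, and $\Lambda$ is a valid bound on the data.

Let $\bar x$ consist of the positive part of $G^{-1}f$, its negative part, and zeros. Let $\bar y=0$ and $\bar z=c$. This point is optimal, so Assumption~\ref{as:ref} holds. Proposition~\ref{prop:size}(b) with $\gamma=1$ gives $\de\le k+2$.

Suppose the algorithm never uses more than $k-2$ matvecs on the stated class, and truncate it to that number on all other inputs. It achieves \eqref{eq:goal} on the random LP with probability at least $0.45$. Let $\hat x$ be the difference of the first two blocks of its output $x$. Then \eqref{eq:goal} implies $\|\hat x\|\le5\sqrt2R_x\le1000k^3$ and $\|G\hat x-f\|\le10\varepsilon$. Each matvec can be simulated by one product with $G$ or $G^T$. By Lemma~\ref{lem:hidden}, the probability of this outcome is at most $9k^2\cdot1000k^3\cdot10\varepsilon=0.09$, a contradiction.
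\end{proof}

\end{document}
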